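# An Accelerated Soft-Update MSA for Two Classes of Nonconvex Stochastic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the corrected Hamiltonian is convex in the control, the soft-update method of successive approximations (SU-MSA) of Ji and Liu brings the residual of the global stochastic maximum principle below $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. We keep their soft update and change the candidate. Suppose, in addition to their hypotheses, that the drift, the diffusion, their state derivatives and the state derivative of the running cost have Lipschitz first derivatives. Then $O(\varepsilon^{-3/2})$ updates suffice, and they require $O(\varepsilon^{-7/4})$ solutions of stochastic differential equations in total. Hölder derivatives of any positive order still give an exponent below $2$. For semiconvex corrected Hamiltonians the same bounds hold for a penalized residual. If the diffusion is uncontrolled, the exponent $7/4$ holds up to a logarithm with no convexity and no differentiability in the control. Quadratic examples of growing dimension show that no stepsize rule improves the worst-case exponent $2$ of SU-MSA itself.

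## 1 Introduction

The method of successive approximations (MSA) turns the maximum principle into an iteration: one integrates the state and adjoint equations, minimizes the Hamiltonian pointwise, and repeats [10]. No grid in the state space is needed, which makes the method attractive in high dimension. The plain iteration can diverge, because a change of control also changes the Hamiltonian.

Convergent variants damp the update. Quadratic penalties were used by Li, Chen, Tai and E [12] for deterministic systems, and by Kerimkulov, Šiška and Szpruch [9] and Sethi and Šiška [18] for diffusions. Ji and Xu [8] work with the residual $r(u)$ of Peng's global stochastic maximum principle (SMP) [16]. Their spike updates need no convexity and give $\sum_n r(u^n)^3<\infty$, hence a residual $\varepsilon$ after $O(\varepsilon^{-3})$ iterations.

Ji and Liu [7] take a pointwise minimizer $v$ of the Hamiltonian corrected by the second-order adjoint, and apply the soft update $S_\eta(u,v)=u+\eta(v-u)$. When the corrected Hamiltonian is convex, their cost bound yields
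$$J(S_\eta(u,v))-J(u)\le-\eta\,r(u)+C\eta^2. \tag{1.1}$$
Their convergence theorem then gives $\sum_n r(u^n)^2<\infty$ and an $O(\varepsilon^{-2})$ iteration bound. For a semiconvex corrected Hamiltonian with constant $A$, it controls $[r-As]_+$, where $s$ is the squared $L^2$ distance to the candidate. Another version of [7] adds a quadratic-growth condition that keeps the stepsizes away from zero. We do not assume that condition, and we claim no improvement under it.

Estimate (1.1) leaves room in two places. The second-order correction enters at the same order as the remainder, so it contributes no accuracy. Also, the candidate ignores how the Hamiltonian will respond to the update.

The aim of this paper is to use both observations. For Lipschitz derivatives and a stepsize $\delta$, we construct two soft updates $u^+$ and $\widehat u$ of $u$ such that
$$J(u^+)-J(u)\le-\frac{\delta}{10}\,r(\widehat u)+C\delta^3. \tag{1.2}$$
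The construction takes $O(\delta^{-1/2})$ linear forward–backward sweeps.

There are three contributions.

First, we treat controlled diffusions under the hypotheses of [7] and one further condition: $b,\sigma,b_x,\sigma_x,f_x$ have $\alpha$-Hölder first derivatives (Assumption 3.2). In the convex case, a residual $\varepsilon$ is reached after $O(\varepsilon^{-(4+3\alpha)/(2+2\alpha)})$ solutions of stochastic differential equations (Theorem 3.2). The exponent is below $2$ for every $\alpha>0$ and equals $7/4$ for $\alpha=1$. In the semiconvex case the bound holds for $[r-As]_+$.

Second, we treat uncontrolled diffusions under the basic regularity assumption of [7] alone. The control set may be any compact set and the Hamiltonian may be nonconvex. The bound is $O(\varepsilon^{-7/4}\sqrt{\log(1/\varepsilon)})$ (Theorem 4.1).

Third, we show that a new candidate is necessary. On a family of quadratic problems of growing dimension, every method that moves toward the exact Hamiltonian minimizer needs order $\varepsilon^{-2}$ iterations, while our bound is uniform over the family (Proposition 3.1).

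The exponents have precedents in unconstrained optimization with a Lipschitz or Hölder Hessian. The exponent $3/2$ is due to Nesterov and Polyak [14], and $7/4$ appears in Carmon, Duchi, Hinder and Sidford [3]; see [13] for the Hölder scale and [20] for lower bounds. Our inner loop adapts the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [4]. The half-step extrapolation, and the absorption of its error by negative regret terms, are taken from Patitucci, Jiang and Mokhtari [15]. Constrained and composite versions of the conversion appear in [2, 11]. In other formulations, constraints can restore the exponent $2$ [6].

Those accelerated bounds do not apply here. Under our hypotheses $J$ need not be differentiable, and $b$ and $\sigma$ need not be twice differentiable in the control. We use instead the fact that, up to order $2+\alpha$, the cost is the integral of the corrected Hamiltonian plus an explicit quadratic form.

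As in [7], equations and pointwise minimizations are taken to be solved exactly. We do not accelerate the full residual when the diffusion is controlled and the corrected Hamiltonian is nonconvex. We also do not claim that $7/4$ is optimal for control problems.

Section 2 fixes the setting. Section 3 presents the algorithm and proves its descent and convergence properties. Section 4 treats nonconvex Hamiltonians with uncontrolled diffusion.

## 2 Preliminaries

### 2.1 Basic settings

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. All processes are progressively measurable. For $\beta\ge2$, put
$$\|X\|_{\mathcal S^\beta}=\Big\|\sup_t|X_t|\Big\|_{L^\beta},\qquad \|Z\|_{\mathbb H^\beta}=\Big\|\Big(\int_0^T|Z_t|^2dt\Big)^{1/2}\Big\|_{L^\beta}.$$

We use the standard estimates for equations with uniformly Lipschitz coefficients [5, 19]. An SDE with drift $F$, diffusion $\Sigma$ and deterministic initial value has a unique solution, with
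$$\|X\|_{\mathcal S^\beta}\le C\big(|X_0|+\|F(\cdot,0)\|_{\mathbb H^\beta}+\|\Sigma(\cdot,0)\|_{\mathbb H^\beta}\big).$$
A backward SDE (BSDE) with driver $F$ has a unique solution, with
$$\|Y\|_{\mathcal S^\beta}+\|Z\|_{\mathbb H^\beta}\le C\big(\|Y_T\|_{L^\beta}+\|F(\cdot,0,0)\|_{\mathbb H^\beta}\big).$$
By a *solve* we mean the solution of one SDE or BSDE. An iteration of SU-MSA contains at least three.

The control space $\mathbb R^{d_u}$ carries a norm $\|\cdot\|\ge|\cdot|$. Derivatives in the control are measured in the induced operator norms, and $\|h\|_\infty$ is the essential supremum of $\|h_t\|$. The reader may take the Euclidean norm; the $\ell^1$ norm is needed only in Section 4.

Constants $C$ may depend on $T,d,\beta$ and on the quantities $d_x,x_0,L,D,A,\alpha$ introduced below. They do not depend on $d_u$, the norm, the controls, or the parameters of the algorithm.

### 2.2 Problem formulation

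Let $U\subset\mathbb R^{d_u}$ be nonempty and compact, with diameter $D$. It is convex except in Section 4. Let $\mathcal U$ be the set of $U$-valued processes. For $u\in\mathcal U$, the state and the cost are
$$dX^u_t=b(t,X^u_t,u_t)\,dt+\sum_{i=1}^d\sigma^i(t,X^u_t,u_t)\,dW^i_t,\qquad X^u_0=x_0\in\mathbb R^{d_x},$$
$$J(u)=\mathbb E\Big[\Phi(X^u_T)+\int_0^Tf(t,X^u_t,u_t)\,dt\Big].$$

The following is the basic assumption of [7].

**Assumption 2.1 (Basic regularity).**

1. The functions $b,\sigma,f,\Phi$ are $C^2$ in $x$. They and these derivatives are continuous in $(t,x,a)$.
2. $|b|+|\sigma|+|f_x|+|\Phi_x|\le L(1+|x|)$ and $|f|+|\Phi|\le L(1+|x|^2)$.
3. The derivatives $b_x,\sigma_x$ are bounded by $L$. The derivatives $b_{xx},\sigma_{xx},f_{xx},\Phi_{xx}$ are bounded by $L$ and are $L$-Lipschitz in $x$.
4. In the control variable, $b,\sigma,b_x,\sigma_x$ are $L$-Lipschitz, $f_x$ is $L(1+|x|)$-Lipschitz, and $f$ is $L(1+|x|^2)$-Lipschitz.

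Let $H(t,x,p,q,a)=p\cdot b+\sum_iq^i\cdot\sigma^i+f$. Coefficients written without arguments are evaluated along $(t,X^u_t,p^u_t,q^u_t,u_t)$. The adjoint equations are
$$-dp^u=H_x\,dt-\sum_iq^{u,i}dW^i,\qquad p^u_T=\Phi_x(X^u_T),$$
$$\begin{aligned}-dP^u={}&\Big[b_x^\top P^u+P^ub_x+\sum_i\big((\sigma^i_x)^\top P^u\sigma^i_x+(\sigma^i_x)^\top Q^{u,i}+Q^{u,i}\sigma^i_x\big)+H_{xx}\Big]dt\\&-\sum_iQ^{u,i}dW^i,\qquad P^u_T=\Phi_{xx}(X^u_T).\end{aligned}$$

Applying the standard estimates to these equations in turn gives, for every $\beta\ge2$,
$$\sup_{u\in\mathcal U}\big(\|(X^u,p^u,P^u)\|_{\mathcal S^\beta}+\|(q^u,Q^u)\|_{\mathbb H^\beta}+|J(u)|\big)\le C. \tag{2.1}$$
The auxiliary processes below also have moments of all orders. Hence the stochastic integrals in our uses of Itô's formula are martingales.

### 2.3 The corrected Hamiltonian and its residuals

With $\Delta\sigma^i_t(a)=\sigma^i(t,X^u_t,a)-\sigma^i(t,X^u_t,u_t)$, the corrected Hamiltonian is
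$$\mathcal H^u_t(a)=H(t,X^u_t,p^u_t,q^u_t,a)+\frac12\sum_i\Delta\sigma^i_t(a)^\top P^u_t\Delta\sigma^i_t(a).$$
For $A\ge0$, define
$$\mathcal G^u_t(a)=\mathcal H^u_t(a)-\mathcal H^u_t(u_t)+A|a-u_t|^2,\qquad r_A(u)=-\mathbb E\int_0^T\min_{a\in U}\mathcal G^u_t(a)\,dt.$$
Measurable minimizers exist because $U$ is compact, and $0\le r_A\le C$ by (2.1).

The SMP residual is $r=r_0$. It vanishes exactly when $u$ satisfies Peng's minimum condition. If $v$ minimizes $\mathcal H^u$ pointwise and $s=\mathbb E\int_0^T|v_t-u_t|^2dt$, then testing with $a=v_t$ gives
$$[r(u)-As]_+\le r_A(u). \tag{2.2}$$

## 3 Accelerated Soft-Update MSA

### 3.1 The algorithm

The first assumption is that of [7]. The second is the additional one.

**Assumption 3.1 (Semiconvexity).** There is $A\ge0$ such that, for every $u\in\mathcal U$, the map $a\mapsto\mathcal H^u_t(a)+A|a|^2$ is convex on $U$, $dt\otimes d\mathbb P$-a.e.

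**Assumption 3.2 (Hölder derivatives).** Let $\alpha\in(0,1]$. Each $\psi\in\{b,\sigma,b_x,\sigma_x,f_x\}$ is $C^1$ in $(x,a)$ near $\mathbb R^{d_x}\times U$, with Borel derivative $\nabla\psi=(\psi_x,\psi_a)$. On $\mathbb R^{d_x}\times U$,
$$|\nabla\psi(t,x,a)-\nabla\psi(t,x',a')|\le L(1+|x|+|x'|)\big(|x-x'|+\|a-a'\|\big)^\alpha.$$
Moreover, $b_a,\sigma_a,b_{xa},\sigma_{xa}$ are bounded by $L$, and $|f_{xa}|\le L(1+|x|)$.

The function $f$ itself need not be differentiable in $a$. Assumptions 2.1, 3.1 and 3.2 are in force throughout this section.

Fix $u\in\mathcal U$. For $u+h\in\mathcal U$, put
$$G_u(h)=\mathbb E\int_0^T\mathcal G^u_t(u_t+h_t)\,dt.$$
This functional is convex and $G_u(0)=0$.

For a bounded process $h$, let $\xi^h=\xi^{u,h}$ solve
$$d\xi^h=(b_x\xi^h+b_ah)\,dt+\sum_i(\sigma^i_x\xi^h+\sigma^i_ah)\,dW^i,\qquad\xi^h_0=0. \tag{3.1}$$
Put $H_{xa}=\partial_aH_x$ and $N=\sum_i(\sigma^i_a)^\top P^u\sigma^i_a+2AI$. Define the symmetric bilinear form
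$$\begin{aligned}B_u(h,e)={}&\mathbb E\big[(\xi^h_T)^\top\Phi_{xx}(X^u_T)\xi^e_T\big]\\&+\mathbb E\int_0^T\big[(\xi^h)^\top H_{xx}\xi^e+(\xi^h)^\top H_{xa}e+(\xi^e)^\top H_{xa}h-h^\top Ne\big]dt,\end{aligned}$$
and write $B_u[h]=B_u(h,h)$.

This form is evaluated by two linear solves, namely (3.1) and
$$-d\pi=\Big[b_x^\top\pi+\sum_i(\sigma^i_x)^\top\kappa^i+H_{xx}\xi^h+H_{xa}h\Big]dt-\sum_i\kappa^idW^i,\qquad\pi_T=\Phi_{xx}(X_T^u)\xi^h_T.$$
Indeed, Itô's formula for $\pi\cdot\xi^e$ gives $B_u(h,e)=\mathbb E\int_0^T(\mathcal B_uh)_t\cdot e_t\,dt$, where
$$\mathcal B_uh=b_a^\top\pi+\sum_i(\sigma^i_a)^\top\kappa^i+H_{xa}^\top\xi^h-Nh.$$

A *weight* for $u$ is a process $\Lambda\ge1$ such that
$$|B_u[h]|\le\mathbb E\int_0^T\Lambda_t\|h_t\|^2dt\quad\text{for all bounded }h,\qquad\mathbb E\int_0^T\Lambda_t\,dt\le C_\Lambda. \tag{3.2}$$
Lemma 3.3 produces a weight from one scalar BSDE, with $C_\Lambda$ independent of $u$.

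Finally, fix $R\ge1$ and a continuous $\Psi:U\to[0,R]$ that is $1$-strongly convex for $\|\cdot\|$. In the Euclidean case take $\Psi(a)=\frac12|a-a_0|^2$ with $a_0\in U$, and $R=\max\{1,D^2/2\}$.

**The trial at $(u,\delta)$.** Let $\delta\in(0,1]$ and set
$$K=\big\lceil(R\delta^{-\alpha})^{1/2}\big\rceil,\qquad\eta=1/K,\qquad\tau_j=j\eta.$$
Let $v^0$ be the constant control that minimizes $\Psi$. Put $e^0=\delta(v^0-u)$ and $y^0=z^0=0$. For $j=1,\dots,K$, compute
$$\begin{aligned}z^j&=z^{j-1}+\eta y^{j-1}+\tfrac12\eta^2e^{j-1},\\ v^j_t&=\arg\min_{a\in U}\Big\{\tau_j\,\mathcal G^u_t\big(u_t+\delta(a-u_t)\big)+\delta(\mathcal B_uz^j)_t\cdot a+\eta^2\delta^2\Lambda_t\Psi(a)\Big\},\\ e^j&=\delta(v^j-u),\qquad y^j=y^{j-1}+\eta e^j.\end{aligned}\tag{3.3}$$
The minimizer is unique almost everywhere and progressively measurable. Form the two convex combinations
$$\bar v=\frac1K\sum_{j=1}^Kv^j,\qquad\widehat v=\sum_{j=1}^K\frac{2(K-j)+1}{K^2}\,v^j.$$
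The *proposal* $u^+$ is the cheapest of the three soft updates
$$S_{\eta\delta}(u,v^1),\qquad S_\delta(u,\bar v),\qquad S_{\delta/4}(u,\widehat v). \tag{3.4}$$
The *companion* is $\widehat u=S_{\delta/2}(u,\widehat v)$. A trial costs $2K+3$ solves.

**Algorithm 1.** Choose $u^0\in\mathcal U$. For $n=0,1,\dots$:

1. Solve the state and adjoint equations under $u^n$ and compute a weight. Stop if $r_A(u^n)=0$.
2. For $\delta=1,\frac12,\frac14,\dots$, run the trial at $(u^n,\delta)$. Reject it unless $J(u^+)\le J(u^n)-\delta^{2+\alpha}$.
3. At the first trial not rejected, set $\delta_n=\delta$ and $u^{n+1}=u^+$. Report as $\widehat u^{\,n}$ the companion of the last rejected trial, or $u^n$ if none was rejected.

### 3.2 An analytical comparison with SU-MSA

Call a sequence $(u^n)$ *greedy* if each $u^{n+1}_t$ lies on the segment from $u^n_t$ to a minimizer of $\mathcal H^{u^n}_t$. This includes SU-MSA with any stepsize rule, and the spike updates of [8]. The proof below uses the support-growth argument familiar from conditional gradient methods [1].

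**Proposition 3.1 (Lower bound for greedy sequences).** For every integer $k\ge2$ there are a problem and an initial control with the following properties. The data are $T=1$, $x_0=0$, $b(t,x,a)=a$, $\sigma=f=0$ and $D\le\sqrt3$. The terminal cost is quadratic with $\|\Phi_{xx}\|_{\rm op}=1$. Every greedy sequence satisfies
$$r(u^n)\ge\frac1{4k}\qquad\text{for }0\le n\le k^2-2.$$

*Proof.* Let $M=k^2$ and let $\mathbf e_i$ be the unit vectors of $\mathbb R^M$. Put $c_i=k^{-1}\sum_{j\le i}\mathbf e_j$ and $a_i=(\mathbf e_i,c_i)\in\mathbb R^{2M}$. Let $U_m=\operatorname{conv}\{a_1,\dots,a_m\}$, $U=U_M$, $u^0\equiv a_1$, and
$$\Phi(x',x'')=\tfrac12|x'|^2-\tfrac12|x''|^2+\frac1{4k}\,c_M\cdot x''.$$

Suppose that $u$ takes values in $U_m$, with $m<M$. Then $X^u_1=\sum_{i\le m}\mu_ia_i$ for a random probability vector $\mu$; put $\mu_i=0$ for $i>m$. The corrected Hamiltonian is linear, and $\mathcal H^u_t(a_i)=\mathbb E[g_i\mid\mathcal F_t]$, where
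$$g_i=\Phi_x(X^u_1)\cdot a_i=\mu_i-\frac1M\sum_l\mu_l\min(i,l)+\frac{i}{4kM}.$$
For $i>m$, $g_i$ is strictly increasing in $i$. Every minimizer of $\mathcal H^u_t$ therefore lies in $U_{m+1}$. By induction, $u^n$ takes values in $U_{n+1}$ for $n\le M-1$.

Testing the residual with $a_{m+1}$ gives
$$r(u)\ge\mathbb E\Big[\sum_i\mu_ig_i-g_{m+1}\Big]\ge\mathbb E\Big[|\mu|^2+\frac1{2M}\sum_{i,l}\mu_i\mu_l|i-l|\Big]-\frac1{4k}.$$
Split the sum $\sum_{i,l}\mu_i\mu_l=1$ according to whether $|i-l|<k$. This gives
$$1\le2k|\mu|^2+\frac1k\sum_{i,l}\mu_i\mu_l|i-l|.$$
Hence the last expectation is at least $1/(2k)$, and the claim follows. ∎

**Remark 3.1.** These problems satisfy the assumptions with $A=0$ and $\alpha=1$. For them, $\Lambda\equiv1$ is a weight, the expansions of Lemma 3.2 are exact, and $|J|\le1$. Theorem 3.2(iii) therefore gives $O(\varepsilon^{-7/4})$ solves uniformly in $k$.

### 3.3 Auxiliary estimates under soft update

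**Lemma 3.1 (Stability).** Let $u$ and $u'=u+h$ belong to $\mathcal U$. Suppose $\|h\|_\infty,\|e\|_\infty\le\delta D$ with $\delta\le1$, and put $\Delta X=X^{u'}-X^u$. For every $\beta\ge2$,
$$\|\Delta X\|_{\mathcal S^\beta}+\|\xi^{u,e}\|_{\mathcal S^\beta}\le C\delta,\qquad\|\Delta X-\xi^{u,h}\|_{\mathcal S^\beta}+\|\xi^{u',e}-\xi^{u,e}\|_{\mathcal S^\beta}\le C\delta^{1+\alpha}.$$
Moreover, each $\Gamma\in\{H_{xx},H_{xa},N\}$ satisfies $\|\Gamma^u\|_{\mathbb H^\beta}\le C$ and $\|\Gamma^{u'}-\Gamma^u\|_{\mathbb H^\beta}\le C\delta^\alpha$.

*Proof.* The first bound is the standard SDE estimate. Put
$$\rho=\sup_t|\Delta X_t|+\delta D,\qquad\Xi=1+\sup_t|X^u_t|+\sup_t|X^{u'}_t|.$$
Then $\|\rho\|_{L^\beta}\le C\delta$ and $\|\Xi\|_{L^\beta}\le C$ for every $\beta$.

The processes $\Delta X-\xi^{u,h}$ and $\xi^{u',e}-\xi^{u,e}$ solve linear SDEs with bounded coefficients and zero initial value. By Assumption 3.2, their forcing terms are bounded by $C\Xi\rho^{1+\alpha}$ and $C\rho|\xi^{u,e}|+C\Xi\rho^\alpha\delta$, respectively. This gives the second bound.

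Write $\Delta$ for the difference between a quantity under $u'$ and under $u$. The pair $(\Delta p,\Delta q)$ solves a linear BSDE with bounded coefficients. Its terminal value is bounded by $L\rho$ and its forcing by $C\rho(\Xi+|p^u|+|q^u|)$. Hence $\|\Delta p\|_{\mathcal S^\beta}+\|\Delta q\|_{\mathbb H^\beta}\le C\delta$. Since
$$|\Delta H_{xx}|+|\Delta H_{xa}|\le C(|\Delta p|+|\Delta q|)+C\Xi\rho^\alpha(1+|p^u|+|q^u|),$$
Hölder's inequality and (2.1) give the difference bounds for $H_{xx}$ and $H_{xa}$.

Similarly, $\Delta P$ solves a linear BSDE with terminal value bounded by $L\rho$ and forcing bounded by $C\rho(|P^u|+|Q^u|)+|\Delta H_{xx}|$. Thus $\|\Delta P\|_{\mathcal S^\beta}\le C\delta^\alpha$. Finally, $|\Delta N|\le C|\Delta P|+C\Xi\rho^\alpha|P^u|$. The bounds on $\Gamma^u$ follow from (2.1). ∎

**Lemma 3.2 (Expansion of the cost and of the corrected Hamiltonian).** There is a constant $C_0$ with the following property. Let $u$, $u'=u+h$ and $u+e$ be admissible controls whose mutual $\|\cdot\|_\infty$-distances are at most $\delta D$, where $\delta\le1$. Then
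$$\big|J(u+h)-J(u)-G_u(h)-\tfrac12B_u[h]\big|\le C_0\delta^{2+\alpha}, \tag{3.5}$$
$$\big|G_{u'}(e-h)-G_u(e)+G_u(h)-B_u(h,e-h)\big|\le C_0\delta^{2+\alpha}. \tag{3.6}$$

*Proof.* Write $X=X^u$ and $\mathsf H(x,a)=H(t,x,p^u_t,q^u_t,a)$. Itô's formula for $p^u\cdot\Delta X$ gives the identity
$$\begin{aligned}J(u')-J(u)={}&\mathbb E\big[\Phi(X_T+\Delta X_T)-\Phi(X_T)-\Phi_x(X_T)\cdot\Delta X_T\big]\\&+\mathbb E\int_0^T\big[\mathsf H(X,u')-\mathsf H(X,u)\big]dt\\&+\mathbb E\int_0^T\!\!\int_0^1\big[\mathsf H_x(X+s\Delta X,u')-\mathsf H_x(X,u)\big]\cdot\Delta X\,ds\,dt.\end{aligned}$$

The first line equals $\frac12\mathbb E[\Delta X_T^\top\Phi_{xx}\Delta X_T]+O(\delta^3)$.

In the third line, the bracket equals $sH_{xx}\Delta X+H_{xa}h$ up to an error bounded by $C\Xi\rho^{1+\alpha}(1+|p^u|+|q^u|)$. That line therefore equals
$$\mathbb E\int_0^T\big[\tfrac12\Delta X^\top H_{xx}\Delta X+\Delta X^\top H_{xa}h\big]dt+O(\delta^{2+\alpha}).$$
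By Lemma 3.1, replacing $\Delta X$ by $\xi^h$ in these two expressions costs $O(\delta^{2+\alpha})$.

In the second line, use $\Delta\sigma^i_t(u'_t)=\sigma^i_ah_t+O(\Xi\delta^{1+\alpha})$. It gives
$$\mathsf H(X,u')-\mathsf H(X,u)=\mathcal G^u_t(u'_t)-\tfrac12h^\top Nh+O\big(\Xi|P^u|\delta^{2+\alpha}\big).$$
Adding the three lines proves (3.5).

Now compute $J(u+e)-J(u')$ in two ways. Applying (3.5) at $u'$ gives
$$G_{u'}(e-h)+\tfrac12B_{u'}[e-h]+O(\delta^{2+\alpha}).$$
Applying it twice at $u$ gives
$$G_u(e)-G_u(h)+B_u(h,e-h)+\tfrac12B_u[e-h]+O(\delta^{2+\alpha}).$$
Lemma 3.1 and the Lipschitz continuity of $\Phi_{xx}$ show that $|B_{u'}[e-h]-B_u[e-h]|\le C\delta^{2+\alpha}$. This proves (3.6). ∎

The second-order adjoint is used in the second line of the identity. The matrix $N$ matches the correction in $\mathcal G^u$ beyond second order, so the convex part of the cost can be kept exactly.

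**Lemma 3.3 (Existence of a weight).** Let $c=3L+2L^2$ and $\chi=1+|H_{xx}|+|H_{xa}|+|N|$. Let $(Y,Z)$ solve the scalar BSDE
$$-dY_t=\Lambda_t\,dt-Z_t\cdot dW_t,\qquad Y_T=L,\qquad\Lambda_t=c(|Y_t|+|Z_t|)+\chi_t.$$
Then $\Lambda$ satisfies (3.2), with $C_\Lambda$ independent of $u$.

*Proof.* The driver is Lipschitz and $\|\chi\|_{\mathbb H^\beta}\le C$. Hence $\mathbb E\int_0^T\Lambda_t\,dt=Y_0-L\le C$.

By (3.1), both the drift and the diffusion coefficient of $|\xi^h|^2$ are bounded in norm by $c(|\xi^h|^2+\|h\|^2)$. Itô's formula for $Y|\xi^h|^2$ gives
$$L\,\mathbb E|\xi^h_T|^2\le\mathbb E\int_0^T\big[-\Lambda|\xi^h|^2+(\Lambda-\chi)(|\xi^h|^2+\|h\|^2)\big]dt.$$
Therefore
$$|B_u[h]|\le L\,\mathbb E|\xi^h_T|^2+\mathbb E\int_0^T\chi\,(|\xi^h|^2+\|h\|^2)\,dt\le\mathbb E\int_0^T\Lambda\|h\|^2dt.\qquad∎$$

### 3.4 A cost upper bound under soft update

Fix a trial at $(u,\delta)$ and write $G=G_u$, $B=B_u$. In this subsection, $C$ depends only on $C_0$, $C_\Lambda$ and $D$. Put $\epsilon=\delta^{2+\alpha}$.

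Since $\eta^2\le\eta^2R\le\delta^\alpha$, condition (3.2) and polarization give
$$\eta^2|B(h,e)|\le C\epsilon\quad\text{if }\|h\|_\infty,\|e\|_\infty\le\delta D,\qquad0\le\eta^2\delta^2\,\mathbb E\int_0^T\Lambda_t\Psi(v_t)\,dt\le C\epsilon\quad\text{if }v\in\mathcal U. \tag{3.7}$$

Let $e(\tau)=e^j$ for $\tau\in(\tau_{j-1},\tau_j]$. For $\tau\in[0,1]$, define
$$y(\tau)=\int_0^\tau e(s)\,ds,\qquad\zeta(\tau)=\int_0^\tau y(s)\,ds,\qquad\gamma(\tau)=\int_0^\tau G(e(s))\,ds,\qquad\bar\gamma(\tau)=\int_0^\tau\gamma(s)\,ds,$$
and put $m(\tau)=\gamma(\tau)+\frac12B[y(\tau)]$. Then
$$y(\tau_j)=y^j,\qquad\zeta(\tau_j)=z^j+\tfrac12\eta^2(e^j-e^0),\qquad u+\zeta(1)=\widehat u. \tag{3.8}$$

**Lemma 3.4 (The inner loop).** For $0\le j\le K$ and every $e=\delta(v-u)$ with $v\in\mathcal U$,
$$m(\tau_j)\le\tau_jG(e)+B(\zeta(\tau_j),e)+C\epsilon. \tag{3.9}$$
Moreover,
$$\bar\gamma(1)+\tfrac12B[\zeta(1)]\le C\epsilon. \tag{3.10}$$

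*Proof. Step 1: proof of (3.9).* For $v\in\mathcal U$ and $e=\delta(v-u)$, let
$$F_j(v)=\tau_jG(e)+B(z^j,e)+\eta^2\delta^2\,\mathbb E\int_0^T\Lambda_t\Psi(v_t)\,dt.$$
By (3.3) and the choice of $v^0$, the control $v^j$ minimizes $F_j$ for $0\le j\le K$. Pointwise strong convexity and (3.2) give, for $j\ge1$,
$$F_{j-1}(v^j)-F_{j-1}(v^{j-1})\ge\frac{\eta^2}2\,\mathbb E\int_0^T\Lambda_t\|e^j_t-e^{j-1}_t\|^2dt\ge\frac{\eta^2}2\big|B[e^j-e^{j-1}]\big|.$$
On the other hand,
$$\begin{aligned}m(\tau_j)-m(\tau_{j-1})&=\eta G(e^j)+\eta B(y^{j-1},e^j)+\tfrac12\eta^2B[e^j]\\&=F_j(v^j)-F_{j-1}(v^j)+\tfrac14\eta^2\big(B[e^j]-B[e^{j-1}]+B[e^j-e^{j-1}]\big).\end{aligned}$$
Combining the two displays gives
$$m(\tau_j)-m(\tau_{j-1})\le F_j(v^j)-F_{j-1}(v^{j-1})+\tfrac14\eta^2\big(B[e^j]-B[e^{j-1}]\big).$$
Sum these inequalities and use $F_0\ge0$ and (3.7). We obtain
$$m(\tau_j)\le F_j(v^j)+C\epsilon\le F_j(v)+C\epsilon.$$
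By (3.7) and (3.8), $F_j(v)$ differs from $\tau_jG(e)+B(\zeta(\tau_j),e)$ by at most $C\epsilon$. This proves (3.9).

Taking $v=u$ in (3.9), and also in the inequality $F_j(v^j)\le F_j(v)$, yields
$$m(\tau_j)\le C\epsilon,\qquad\tau_jG(e^j)+B(\zeta(\tau_j),e^j)\le C\epsilon. \tag{3.11}$$

*Step 2: proof of (3.10).* Let $V(\tau)=\tau\bar\gamma(\tau)+\frac12B[\zeta(\tau)]$. This function is $C^1$ and piecewise polynomial, with $V(0)=V'(0)=0$. On the $j$-th interval,
$$V''=2m+g_j,\qquad g_j(\tau)=\tau G(e^j)+B(\zeta(\tau),e^j).$$
On that interval $g_j'=G(e^j)+B(y,e^j)=m'$. Hence, by (3.11),
$$V''(\tau)=3m(\tau)-m(\tau_j)+g_j(\tau_j)\le3m(\tau)-m(\tau_j)+C\epsilon.$$

Write $\tau=\tau_{j-1}+\theta\eta$ with $\theta\in[0,1]$. Since $m''=B[e^j]$, (3.7) and (3.11) give
$$m(\tau)\le(1-\theta)m(\tau_{j-1})+\theta m(\tau_j)+C\epsilon\le\theta m(\tau_j)+C\epsilon.$$
Thus $V''(\tau)\le(3\theta-1)m(\tau_j)+C\epsilon$. Furthermore,
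$$\int_{\tau_{j-1}}^{\tau_j}(1-\tau)(3\theta-1)\,d\tau=\frac\eta2(1-\tau_j)\ge0.$$
Using (3.11) once more,
$$V(1)=\int_0^1(1-\tau)V''(\tau)\,d\tau\le\sum_{j=1}^K\frac\eta2(1-\tau_j)\,m(\tau_j)+C\epsilon\le C\epsilon.\qquad∎$$

**Theorem 3.1 (Cost upper bound).** Let Assumptions 2.1, 3.1 and 3.2 hold. For every $u\in\mathcal U$ and $\delta\in(0,1]$, the trial at $(u,\delta)$ satisfies
$$J(u^+)-J(u)\le-\max\Big\{\frac\delta{10}\,r_A(\widehat u),\ \frac\delta K\,r_A(u)\Big\}+C\delta^{2+\alpha},\qquad J(\widehat u)\le J(u)+C\delta^{2+\alpha}.$$
The constant depends only on $C_0$, $C_\Lambda$ and $D$.

*Proof.* Put $\Delta=J(u)-J(u^+)$, $h=\zeta(1)$ and $\bar\gamma=\bar\gamma(1)$. The three controls in (3.4) are $u+y(\eta)$, $u+y(1)$ and $u+h/2$. Since $G$ is convex and $G(0)=0$,
$$G(y(\tau))\le\gamma(\tau),\qquad G(h)\le\bar\gamma,\qquad G(h/2)\le\bar\gamma/2.$$
The bound on $J(\widehat u)$ now follows from (3.5) and (3.10).

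Each control in (3.4) costs at least $J(u)-\Delta$. Therefore (3.5) gives
$$\min\Big\{m(\eta),\ m(1),\ \tfrac12\bar\gamma+\tfrac18B[h]\Big\}\ge-\Delta-C\epsilon. \tag{3.12}$$

By (3.9) with $j=K$, every $e\in\delta(\mathcal U-u)$ satisfies
$$G(e)+B(h,e)\ge-\Delta-C\epsilon.$$
By (3.10) and (3.12),
$$G(h)+B[h]\le\bar\gamma+B[h]=3\Big(\bar\gamma+\tfrac12B[h]\Big)-4\Big(\tfrac12\bar\gamma+\tfrac18B[h]\Big)\le4\Delta+C\epsilon.$$
Subtracting the two estimates, we find
$$G(e)-G(h)+B(h,e-h)\ge-5\Delta-C\epsilon\qquad\text{for all }e\in\delta(\mathcal U-u). \tag{3.13}$$

Let $w\in\mathcal U$ minimize $\mathcal G^{\widehat u}$ pointwise, and define $e$ by $u+e=S_{\delta/2}(\widehat u,w)$. Then
$$e=\delta\Big[\tfrac12\big(1-\tfrac\delta2\big)(\widehat v-u)+\tfrac12(w-u)\Big]\in\delta(\mathcal U-u).$$
The processes $e$, $h$ and $e-h=\frac\delta2(w-\widehat u)$ all have $\|\cdot\|_\infty$-norm at most $\delta D$. Convexity of $G_{\widehat u}$, followed by (3.6) and (3.13), gives
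$$-\frac\delta2\,r_A(\widehat u)\ge G_{\widehat u}(e-h)\ge-5\Delta-C\epsilon.$$
This is the bound involving $r_A(\widehat u)$.

For the remaining bound, let $w$ minimize $\mathcal G^u$ and take $e=\delta(w-u)$. Then $G(e)\le-\delta r_A(u)$. Since $\zeta(\eta)=\frac12\eta^2e^1$, estimate (3.9) with $j=1$ and (3.7) give $m(\eta)\le-\eta\delta\,r_A(u)+C\epsilon$. Combine this with (3.12). ∎

### 3.5 Convergence analysis

Let $\Delta_0=J(u^0)-\inf_{\mathcal U}J$, which is finite by (2.1).

**Theorem 3.2 (Convergence and complexity).** Let Assumptions 2.1, 3.1 and 3.2 hold.

(i) Every iteration of Algorithm 1 with $r_A(u^n)>0$ ends after finitely many trials. The costs $J(u^n)$ decrease strictly, and
$$\sum_n\delta_n^{2+\alpha}\le\Delta_0,\qquad\|u^{n+1}-u^n\|_\infty+\|\widehat u^{\,n}-u^n\|_\infty\le2D\delta_n.$$

(ii) The residuals satisfy
$$\sum_nr_A(u^n)^2\le CR\Delta_0,\qquad\sum_nr_A(\widehat u^{\,n})^{\frac{2+\alpha}{1+\alpha}}\le C\Delta_0.$$

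(iii) Let $\varepsilon\in(0,1]$. Within
$$C(1+\Delta_0)\,\varepsilon^{-\frac{2+\alpha}{1+\alpha}}\ \text{ iterations}\qquad\text{and}\qquad C(1+\Delta_0)\sqrt R\,\varepsilon^{-\frac{4+3\alpha}{2+2\alpha}}\ \text{ solves},$$
the algorithm either stops at a control with $r_A=0$ or rejects a trial whose companion satisfies $r_A(\widehat u)\le\varepsilon$. Here $C$ depends only on $C_0,C_\Lambda,D$ and $\alpha$.

*Proof.* A rejected trial has $J(u)-J(u^+)<\delta^{2+\alpha}$. Also $K\le2\sqrt R\,\delta^{-\alpha/2}$. By Theorem 3.1, there is $C_*\ge1$ such that every rejected trial satisfies
$$r_A(\widehat u)\le C_*\delta^{1+\alpha},\qquad r_A(u)\le C_*\sqrt R\,\delta^{1+\alpha/2}. \tag{3.14}$$

(i) If $r_A(u^n)>0$, the second inequality excludes rejection for small $\delta$. Summing the acceptance tests gives the bound on $\sum_n\delta_n^{2+\alpha}$. The proposal is a soft update with stepsize at most $\delta_n$. So is the companion of the trial at $2\delta_n$. This gives the distance bound.

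(ii) If $\delta_n<1$, the trial at $2\delta_n$ was rejected, and (3.14) applies to it. If $\delta_n=1$, use $r_A\le C$. In both cases
$$r_A(\widehat u^{\,n})\le C\delta_n^{1+\alpha},\qquad r_A(u^n)^2\le CR\,\delta_n^{2+\alpha}.$$
Now apply (i).

(iii) Let $\delta_*$ be the largest number $2^{-l}$, $l\ge0$, with $C_*\delta_*^{1+\alpha}\le\varepsilon$. Then $\delta_*\ge\frac12(\varepsilon/C_*)^{1/(1+\alpha)}$. By (3.14), any trial rejected at $\delta_*$ has $r_A(\widehat u)\le\varepsilon$.

Until such a rejection or termination, every completed iteration lowers the cost by at least $\delta_*^{2+\alpha}$. Hence at most $1+\Delta_0\delta_*^{-(2+\alpha)}$ iterations are started. Up to that moment, each of them uses at most
$$4+\sum_{2^{-l}\ge\delta_*}\big(4\sqrt R\,2^{l\alpha/2}+3\big)\le C\sqrt R\,\delta_*^{-\alpha/2}$$
solves. Multiplying the two bounds proves the claim. ∎

Computing the residual of a companion takes three further solves. The control in (iii) can therefore be identified without knowing $C_*$ and without changing the order of the bound.

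**Corollary 3.3 (The convex case).** Let Assumptions 2.1, 3.1 and 3.2 hold with $A=0$ and $\alpha=1$. Algorithm 1 either stops at a control satisfying the global SMP condition, or produces decreasing costs with
$$r(u^n)\to0,\qquad\sum_nr(\widehat u^{\,n})^{3/2}<\infty.$$
It finds a control with $r\le\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations and $O(\varepsilon^{-7/4})$ solves.

*Proof.* Apply Theorem 3.2 with $r_A=r$. ∎

**Remark 3.2.** The accepted iterates keep the square summability of residuals proved in [7], and the companions achieve the faster rate. For $A>0$, inequality (2.2) transfers every residual bound in Theorem 3.2 to the quantity $[r-As]_+$ considered there.

## 4 Nonconvex Hamiltonians with Uncontrolled Diffusion

In this section $\sigma=\sigma(t,x)$, the norm on $\mathbb R^{d_u}$ is Euclidean, and $U$ is any nonempty compact set. Assumptions 3.1 and 3.2 are not imposed. With $g(t,x,p,a)=p\cdot b(t,x,a)+f(t,x,a)$, the residual is
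$$r(u)=\mathbb E\int_0^T\Big[g(t,X^u_t,p^u_t,u_t)-\min_{a\in U}g(t,X^u_t,p^u_t,a)\Big]dt.$$

### 4.1 Relaxation and rounding

Let $a_1,\dots,a_M$ be an $\varepsilon$-net of $U$ with $M\le(1+2D/\varepsilon)^{d_u}$. Consider controls $\mu$ with values in the probability simplex of $\mathbb R^M$. Replace $\psi\in\{b,f\}$ by
$$\widetilde\psi(t,x,\mu)=\psi(t,x,a_1)+\sum_{i=1}^M\mu^i\big[\psi(t,x,a_i)-\psi(t,x,a_1)\big].$$

Give $\mathbb R^M$ the $\ell^1$ norm. The operator norm of a derivative in $\mu$ is then the largest norm of its $M$ columns. By Assumption 2.1, the columns of $\widetilde b_\mu$ and $\widetilde b_{x\mu}$ are bounded, and those of $\widetilde f_{x\mu}$ grow at most linearly. All of these columns are Lipschitz in $x$ and independent of $\mu$. The functions $\widetilde b_x,\widetilde b_{xx},\widetilde f_{xx}$ are Lipschitz in $(x,\mu)$.

The relaxed problem therefore satisfies Assumptions 2.1 and 3.2 with $\alpha=1$ and constants independent of $M$. Its corrected Hamiltonian is affine in $\mu$, so Assumption 3.1 holds with $A=0$.

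Take $\Psi(\mu)=\log M+\sum_i\mu^i\log\mu^i$ and $R=\max\{1,\log M\}$. This function is $1$-strongly convex for $\ell^1$ by Pinsker's inequality. The minimizer in (3.3) is then an explicit Gibbs distribution.

To return to $U$-valued controls we use a delayed form of the classical chattering construction; compare the rounding in [17]. Let $\theta>0$ with $T/\theta$ an integer. Put $u^\theta=a_1$ on $[0,\theta)$. On each later cell $[l\theta,(l+1)\theta)$, let $u^\theta$ take the values $a_1,\dots,a_M$ in turn, for the durations $\int_{(l-1)\theta}^{l\theta}\mu^i_s\,ds$. The delay makes $u^\theta$ admissible.

**Lemma 4.1 (Rounding).** Let $(X,p,q)$ be the state and first-order adjoint of a relaxed control $\mu$. As $\theta\to0$, uniformly in $\mu$,
$$r(u^\theta)\longrightarrow\mathbb E\int_0^T\Big[\sum_i\mu^i_t\,g(t,X_t,p_t,a_i)-\min_{a\in U}g(t,X_t,p_t,a)\Big]dt.$$

*Proof.* All limits in this proof are uniform in $\mu$. For a continuous function $\varphi(t,x,p,a)$ of polynomial growth, write $\varphi^i_t=\varphi(t,X_t,p_t,a_i)$ and
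$$E^\varphi_t=\int_0^t\Big[\varphi(s,X_s,p_s,u^\theta_s)-\sum_i\mu^i_s\varphi^i_s\Big]ds.$$

We first show that $E^\varphi\to0$ in every $\mathcal S^\beta$. Pair each cell of $u^\theta$ with the preceding cell of $\mu$. Paired cells give the same mass to every action, and at most four cells remain unpaired. With $I_l=[(l-1)\theta,(l+1)\theta]$, it follows that
$$\sup_t|E^\varphi_t|\le4\theta\sup_{t,i}|\varphi^i_t|+\theta\sum_l\max_i\operatorname{osc}_{I_l}\varphi^i. \tag{4.1}$$

The drift and diffusion coefficients of $(X,p)$ are bounded in $\mathbb H^2$. Doob's inequality therefore gives
$$\sum_l\mathbb E\big[\operatorname{osc}_{I_l}(X,p)^2\big]\le C.$$
For $\lambda>0$, the intervals on which this oscillation exceeds $\lambda$ thus have expected total length at most $C\theta/\lambda^2$. By (2.1) and the uniform continuity of $\varphi$ on compact sets, the right side of (4.1) tends to zero in probability. It is also bounded in every $L^\beta$, so it tends to zero in every $L^\beta$.

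Let $(X^\theta,p^\theta,q^\theta)$ correspond to $u^\theta$. Then
$$X^\theta_t-X_t=E^b_t+\int_0^t\big[b(s,X^\theta_s,u^\theta_s)-b(s,X_s,u^\theta_s)\big]ds+\int_0^t\big[\sigma(s,X^\theta_s)-\sigma(s,X_s)\big]dW_s.$$
The SDE estimate applied to $X^\theta-X-E^b$ gives $X^\theta\to X$ in every $\mathcal S^\beta$.

Next, $\check p=p-E^{g_x}$ satisfies
$$-d\check p=H_x(t,X,p,q,u^\theta)\,dt-q\,dW,\qquad\check p_T=\Phi_x(X_T)-E^{g_x}_T.$$
Its terminal value differs from $\Phi_x(X^\theta_T)$ by a quantity that tends to zero in $L^2$. Its driver differs from $H_x(t,X^\theta,\check p,q,u^\theta)$ by at most
$$C|E^{g_x}|+C(1+|p|+|q|)\,|X^\theta-X|,$$
which tends to zero in $\mathbb H^2$. The BSDE estimate gives $p^\theta-\check p\to0$ in $\mathcal S^2$, and hence $p^\theta\to p$ in $\mathcal S^2$.

Finally, $g$ is locally Lipschitz in $(x,p)$, uniformly in $(t,a)$, with a constant of linear growth. We may therefore replace $(X^\theta,p^\theta)$ by $(X,p)$ in the formula for $r(u^\theta)$, with a vanishing error. The result differs from the asserted limit by $\mathbb E[E^g_T]$, which tends to zero. ∎

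### 4.2 Convergence analysis

**Theorem 4.1 (Acceleration without convexity).** Let Assumption 2.1 hold, let $\sigma$ be independent of the control, and let $U$ be nonempty and compact. For every $\varepsilon\in(0,\frac12]$, Algorithm 1 applied to a relaxed problem as above, followed by one rounding, produces $u\in\mathcal U$ with $r(u)\le\varepsilon$. The number of solves is at most
$$C\sqrt{d_u\log(1/\varepsilon)}\;\varepsilon^{-7/4}.$$

*Proof.* For the relaxed problem, $\Delta_0\le C$ and $R\le Cd_u\log(1/\varepsilon)$. Within the stated number of solves, Theorem 3.2(iii) gives a relaxed control $\mu$ with
$$\mathbb E\int_0^T\Big[\sum_i\mu^i_t\,g(t,X_t,p_t,a_i)-\min_ig(t,X_t,p_t,a_i)\Big]dt\le\varepsilon.$$
By Assumption 2.1(4), the minimum over the net exceeds the minimum over $U$ by at most $L(1+|X_t|^2+|p_t|)\varepsilon$.

The convergence in Lemma 4.1 is uniform in $\mu$. We can therefore fix $\theta$ in advance so that the rounding error is at most $\varepsilon$. Together with (2.1), this gives $r(u^\theta)\le C\varepsilon$. Running the construction with $\varepsilon/C$ in place of $\varepsilon$ proves the theorem. ∎
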